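# A Short Proof of the General Dimension Bound for Exact Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns the number of queries needed for exact learning in Angluin's model [1] when the queries are of an arbitrary kind. Running time plays no role.

Combinatorial estimates of this number were first found for particular queries: the extended teaching dimension [9] for membership queries, and certificates [10] for membership and equivalence queries. The abstract identification dimension [3] then covered all example-based queries. Finally, Balcázar, Castro and Guijarro [4] defined the general dimension and proved, as their main result (Theorem 3 there), that every class $C$ and every protocol $P$ satisfy

$$\mathrm{Gdim}(C,P)\le \mathrm{LC}(C,P)\le \mathrm{Gdim}(C,P)\,\lceil\ln\|C\|\rceil .$$

See [5] for a journal version and [2] for a survey. Our numbering and comparisons refer to the technical report version of [4]; we have not consulted the full texts of [2, 5].

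The proofs of the upper bound known to us analyze a greedy learner. In [4], a lemma proved by contradiction supplies a query all of whose answers discard many candidates. The learner asks such queries repeatedly, a recurrence bounds the number of rounds, and dimension 1 is treated apart. The extensions to queries with costs by Hanneke [8], and to submodular objectives by Guillory and Bilmes [7], also analyze greedy learners.

Here we show instead that *a class that is hard to learn is large*. The answers that keep a class hard already form an answering scheme, so the definition of Gdim applies to them directly. The upper bound becomes a single induction, with no auxiliary lemma, no rule for selecting queries and no separate case for dimension 1. The original proof was already short, and we retain its adversary argument for the lower bound and the union bound behind its Lemma 2. What changes is the scheme to which that union bound is applied.

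We also simplify the main application in [4], its Theorem 14 on DNF formulas and unspecified attribute value (UAV) queries. One averaging argument replaces the covering lemma, the random sampling and the binomial estimate used there, and it gives better parameters. An example in the appendix shows that the count in our induction is exactly tight. The proof of the main theorem depends on neither of these additions.

## 2 Notation and the learning model

We use the setting of [4]. Let $B_n$ be the set of Boolean functions of $n\ge1$ variables, and let $\|X\|$ be the cardinality of $X$. An *answer* is a property of functions, and we identify it with the set $\Lambda\subseteq B_n$ of functions that have the property.

A *protocol* $P$ on a query set $Q$ is a set of pairs $\langle q,\Lambda\rangle$, read as "$\Lambda$ is a possible answer to $q$". Protocols are *complete*: for all $q\in Q$ and $f\in B_n$, some possible answer to $q$ contains $f$. An *answering scheme* is a subset of $P$ that includes at least one answer to each query. Its answers need not be consistent with each other.

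A teacher for $f$ replies to each query with a possible answer that contains $f$. For $V\subseteq B_n$, the *learning complexity* $\mathrm{LC}(V,P)$ is the least $k$ for which some learner has the following guarantee: for every $f\in V$ and every teacher for $f$, after at most $k$ queries $f$ is the only member of $V$ lying in all the answers received. In particular, $\mathrm{LC}(V,P)=0$ exactly when $\|V\|\le1$.

The *general dimension* $\mathrm{Gdim}(C,P)$ is the least $d\ge0$ such that every answering scheme has a set of at most $d$ answers with at most one function of $C$ in common. Either quantity is $\infty$ if no integer qualifies.

## 3 Hard classes and the general dimension

Since $\lceil d\ln\|C\|\rceil\le d\lceil\ln\|C\|\rceil$ for every integer $d\ge 0$, the next statement contains Theorem 3 of [4].

**Theorem 1** *Let $C\subseteq B_n$ be nonempty, let $P$ be any protocol and let $d=\mathrm{Gdim}(C,P)$. Then*

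$$d\le \mathrm{LC}(C,P)\le\lceil d\ln\|C\|\rceil .$$

**Proof** For the lower bound, take a learner that succeeds with $k$ queries, and answer its queries, up to the $k$-th, from any given scheme. A function of $C$ lying in all these answers could have been the target, so it is the only such function. Hence $d\le k$.

The upper bound is trivial if $\|C\|=1$ or $d=\infty$, so assume that $\|C\|\ge2$ and $1\le d<\infty$. We show by induction on $t\ge0$ that, for all $V\subseteq C$,

$$\mathrm{LC}(V,P)>t\quad\Longrightarrow\quad\|V\|-1\ge e^{t/d}.\tag{1}$$

This suffices, because the conclusion is false for $V=C$ and $t=\lceil d\ln\|C\|\rceil$.

For $t=0$, (1) says that a class that needs a query has at least two members. Now let $\mathrm{LC}(V,P)>t+1$. Every query has an answer $\Lambda$ with $\mathrm{LC}(V\cap\Lambda,P)>t$, or else we could ask that query and finish with $t$ more. These answers form an answering scheme, so some $d$ of them, $\Lambda_1,\dots,\Lambda_d$ (repetitions allowed), have at most one function of $V$ in common. Every other function of $V$ lies in at most $d-1$ of them, so $\sum_i\|V\cap\Lambda_i\|\le(d-1)\|V\|+1$. The induction hypothesis, this count and $1-1/d\le e^{-1/d}$ give, in turn,

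$$d\,e^{t/d}\;\le\;\sum_{i=1}^d\bigl(\|V\cap\Lambda_i\|-1\bigr)\;\le\;(d-1)(\|V\|-1)\;\le\;d\,e^{-1/d}(\|V\|-1).\tag{2}$$

Thus $\|V\|-1\ge e^{(t+1)/d}$. □

## 4 UAV queries and certificates for DNF formulas

We turn to the application. For $\alpha\in\{0,1,\star\}^n$, the *hypercube* $H_\alpha$ consists of the assignments that agree with $\alpha$ outside its $\star$ positions. A *term* is the indicator function of a hypercube. An *$s$-term DNF* is a disjunction of at most $s$ terms, the empty disjunction being the constant 0. We say that $g$ *accepts* $x$ if $g(x)=1$.

Let $C\subseteq H\subseteq B_n$. The *consistency dimension* $\mathrm{cdim}(C,H)$ is the least $u$ such that every $f\in B_n\setminus H$ has a set of at most $u$ assignments on which no member of $C$ agrees entirely with $f$. The *UAV consistency dimension* $\mathrm{uavcdim}(C,H)$ is defined in the same way, except that the set may be a union of at most $u$ hypercubes, on each of which $f$ is constant.

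We need an unbalanced form of a known covering fact for Boolean matrices, used for instance by Goldreich, Vadhan and Wigderson [6].

**Lemma 2** *Let $X\subseteq\{0,1\}^n$ and $G\subseteq B_n$, with $\|G\|<3^r$ for an integer $r\ge0$. At least one of the following holds:*

1. *A disjunction of at most $2n$ members of $G$ accepts all of $X$.*
2. *There is $Y\subseteq X$ with $\|Y\|\le r$ such that no member of $G$ accepts all of $Y$.*

**Proof** We delete points from $X$ and functions from $G$ until one of the two sets is empty. If some remaining function accepts at least a third of the remaining points, we record it and delete the points it accepts. Otherwise, by averaging, some remaining point is accepted by less than a third of the remaining functions. We record that point and delete the functions that reject it.

There are at most $2n$ steps of the first kind, since $2^n(2/3)^{2n}<1$. There are at most $r$ of the second kind, since $\|G\|3^{-r}<1$. If the points run out, the recorded functions give 1. If the functions run out, the recorded points give 2. □

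**Theorem 3** *Let $C$ and $D$ be the classes of $m$-term and $s$-term DNF respectively, where $s\ge2$ and $m\ge2ns$. For any hypothesis class $H\supseteq C$,*

$$\mathrm{cdim}(D,H)\le ns\cdot\mathrm{uavcdim}(C,H).$$

**Proof** First, $\|D\|<3^{ns}$. Indeed, each nonzero member of $D$ is the disjunction of one of the $3^{ns}$ sequences of $s$ terms, and at least three of these sequences give the constant 1.

Let $f\notin H$, and take the at most $u=\mathrm{uavcdim}(C,H)$ hypercubes provided for $f$. Let $X$ be the union of those where $f$ is 1, and let $H_{\beta_1},\dots,H_{\beta_l}$ be those where $f$ is 0. As the constant 0 belongs to $C$, the set $X$ is nonempty, so $l+1\le u$.

Apply Lemma 2 to $X$ and the set $G$ of members of $D$ that vanish on every $H_{\beta_j}$. The first alternative would give a $2ns$-term DNF that agrees with $f$ on all the hypercubes, which is excluded. So there is $Y\subseteq X$ with $\|Y\|\le ns$ such that no member of $G$ accepts all of $Y$.

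For $y\in Y$, let $y^j\in H_{\beta_j}$ be obtained by filling the $\star$ positions of $\beta_j$ with the corresponding bits of $y$. (These are the points used in Lemma 13 of [4].) A term that accepts both $y$ and some $z\in H_{\beta_j}$ also accepts $y^j$, because in each position $y^j$ agrees with $y$ or with $z$.

The points $y$ and $y^j$ number at most $ns(l+1)\le nsu$. Suppose that $g\in D$ agrees with $f$ on all of them, that is, $g$ accepts every $y$ and rejects every $y^j$. Drop the terms of $g$ that accept no point of $Y$. By the previous paragraph, the remaining terms vanish on every $H_{\beta_j}$. Their disjunction is then a member of $G$ that accepts all of $Y$, a contradiction. □

Theorem 14 of [4] assumes $s\ge4$ and $m>s^2n^2$, and has the factor $s^2n/3$. Under those assumptions $m\ge2ns$ and $ns\le s^2n/3$, so it follows from Theorem 3.

## A Examples

**Example 4**

Fix a nonempty class $C$ and an integer $d\ge2$. Let $a_0=1$ and $a_{t+1}=\lceil d\,a_t/(d-1)\rceil$. For any protocol with $\mathrm{Gdim}(C,P)\le d$, the first two inequalities of (2), with $a_t$ in place of $e^{t/d}$, show by induction that for all $V\subseteq C$,

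$$\mathrm{LC}(V,P)>t\quad\Longrightarrow\quad\|V\|-1\ge a_t .$$

We describe a protocol of dimension at most $d$ for which the converse also holds.

A query is any family $F$ of subsets of $C$ with this property: whenever $A_1,\dots,A_d\subseteq C$ have at most one common member, some $A_i$ belongs to $F$. The answers to $F$ are the sets $A\cup(B_n\setminus C)$ with $A\in F$. Taking all the $A_i$ equal shows that $F$ contains every singleton of $C$, so the protocol is complete.

Given an answering scheme, let $F$ consist of the subsets of $C$ that are not of the form $C\cap\Lambda$ with $\Lambda$ an answer in the scheme. Then $F$ is not a query, since the scheme would have no answer to it. Hence some $d$ subsets of $C$ outside $F$ have at most one common member. This shows that $\mathrm{Gdim}(C,P)\le d$.

We prove the converse by induction, the case $t=0$ being clear. Suppose that $a=\|V\|-1\ge a_{t+1}$. Set aside one member of $V$ and split the others into $d$ possibly empty blocks of size at most $\lceil a/d\rceil$. Let $A_i$ be $V$ without the $i$-th block. Then

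$$\|A_i\|-1\ge\lfloor a(d-1)/d\rfloor\ge a_t ,$$

so $\mathrm{LC}(A_i,P)>t$. The $A_i$ have exactly one common member, so every query has an answer that reduces $V$ to one of them. Therefore $\mathrm{LC}(V,P)>t+1$.

Consequently, the largest learning complexity of $C$ over all protocols of general dimension at most $d$ is exactly the least $t$ with $a_t\ge\|C\|$.
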